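# Order-Changing Interventions Limit Scalable Target Estimation in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimation of unknown intervention targets from two linear Gaussian structural equation models (SEMs) on $p$ variables. Scalable methods for this task search among the few variables whose precision matrix entries change, and they assume that the intervention preserves the topological order. We determine how far this assumption can be relaxed, under a small constant faithfulness margin and with boundedly many targets and target parents. If the *non-intervened* nodes keep their order, then $O(\log p)$ samples and polynomial time suffice. If a single pair of them may exchange order, the minimax sample complexity becomes $\Theta(p)$. The lower bound holds for two targets of degree at most three, with a known precision difference, and under the boundedness and incoherence conditions of the existing logarithmic guarantee. Its covariance matrices have one eigenvalue of order $1/p$. For bounded eigenvalues and at most four targets, we prove a lower bound of order $\sqrt p$. Finally, with one exchanged pair, finding two targets from exact covariance matrices is NP-hard under Turing reductions, and the exponential time hypothesis rules out time $2^{o(p)}$.

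## 1 Introduction

An intervention on a large causal system often changes only a few mechanisms. One would like to locate them at a cost governed by the size of the change, however dense the rest of the system is. The CITE algorithm of Varıcı, Shanmugam, Sattigeri, and Tajer [1] pursues this goal for linear SEMs. It estimates the difference of two precision matrices, keeps the set $S_\Delta$ of nodes whose diagonal entries change, and searches within that set. Its sample complexity guarantee is logarithmic in $p$, and its running time is polynomial when $|S_\Delta|$ is bounded.

The model in [1] lets the incoming weights of a target change freely, provided that the topological order is preserved. This proviso can fail when targets acquire new parents, as when a policy starts responding to a different measurement [6]. The failure might appear harmless. Both graphs remain acyclic, the precision difference remains sparse, and the targets remain identifiable under faithfulness. We show that the order assumption is nevertheless what justifies discarding the other nodes, and that without it no estimator can scale in the worst case.

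Our contributions, all for Gaussian noise, are the following.

- **The exact order condition.** Invariance tests can be confined to the targets and their parents if the non-intervened nodes have a common order. For every pair of graphs violating this condition, adding common causes of the non-intervened nodes makes such tests fail for almost all parameters.
- **A linear sample lower bound.** With two targets, a constant faithfulness margin, and one reversed pair of non-intervened nodes, $o(p)$ samples do asymptotically no better than a coin toss between two disjoint target sets. An $O(p)$ upper bound matches this.
- **An exponential time lower bound.** For a second family with two targets, a constant margin, and one reversed pair, the population problem is NP-hard under Turing reductions. Assuming the exponential time hypothesis (ETH), it cannot be solved in time $2^{o(p)}$.

Both families have $|S_\Delta|=4$.

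## 2 Related work

**Direct estimation of changes:** The closest work is [1]. Related methods estimate changed edges or mechanisms without learning either graph [2–5], and they also assume a shared topological order. Part (a) of our Theorem 1 extends the reduction to changed nodes in [1, 2] to a weaker order condition. Our lower bounds concern models outside the scope of those papers and do not contradict them.

**Interventions that change parent sets:** Mascaro and Castelletti [6] require only that the post-intervention graph be acyclic. They prove identifiability of the targets under faithfulness and develop a Bayesian estimator. We work in this setting and quantify the cost of identification. A compatibility condition on orders also appears in the study of mixtures of DAGs [7]. We are not aware of an earlier statistical or computational separation between order-preserving and order-changing interventions.

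**Lower bounds:** Gu et al. [8] show that deciding whether a nontrivial invariant prediction set exists is NP-hard for two environments. Other causal structure problems are shown to be hard in [9, 10]. In our instances the entire change is a fixed $4\times4$ block of the precision matrix, a regime that is solvable in polynomial time under a common order.

Several of our tools are borrowed. We use the second-moment method, as in lower bounds for dense regression [11–13], and the $\sqrt p$ rate in Proposition 1 comes from the dense detection bound in [11]. Nearly singular negative spikes were used for computational lower bounds in regression in [14]. Our four-node example is built on the graph of Verma and Pearl [15]. The reduction uses a noisy span program [16] and the promise version of satisfiability from [17].

## 3 Problem definition

In environment $e\in\{1,2\}$, the vector $X\in\mathbb R^p$ satisfies

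$$X=(B^{(e)})^\top X+\epsilon^{(e)},\qquad \epsilon^{(e)}\sim\mathcal N\big(0,\operatorname{diag}((\sigma^{(e)}_i)^2)\big),$$

where the support of $B^{(e)}$ is a directed acyclic graph (DAG) $\mathcal G^{(e)}$ and all noise variances are positive. The target set is $\mathcal I=\{i:\sigma_i^{(1)}\ne\sigma_i^{(2)}\}$. For $j\notin\mathcal I$, the $j$th columns of $B^{(1)}$ and $B^{(2)}$ agree. We call such a pair of SEMs a *model*. The two DAGs need not share a topological order. An estimator receives $n_e$ independent samples from environment $e$.

Write $\Sigma^{(e)}$ and $\Theta^{(e)}$ for the covariance and precision matrices, and define

$$\Delta_\Theta=\Theta^{(1)}-\Theta^{(2)},\qquad S_\Delta=\{j:[\Delta_\Theta]_{jj}\neq0\},\qquad T=\mathcal I\cup\mathrm{Pa}^{(1)}(\mathcal I)\cup\mathrm{Pa}^{(2)}(\mathcal I).$$

We have $S_\Delta\subseteq T$, because in each environment

$$\Theta_{jj}=\sigma_j^{-2}+\sum_k B_{jk}^2\,\sigma_k^{-2}.\tag{1}$$

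For $S\subseteq[p]\setminus\{j\}$, let $V^{(e)}(j\mid S)$ be the conditional variance of $X_j$ given $X_S$. We call $S$ an *invariant set* for $j$ if $V^{(1)}(j\mid S)=V^{(2)}(j\mid S)$. Equivalently, the precision difference of the marginal on $S\cup\{j\}$ vanishes at $(j,j)$. This is the test used by CITE.

**Assumption 1 ($\mathcal I$-faithfulness with margin $\varepsilon$).** For all $i\in\mathcal I$ and $S\subseteq[p]\setminus\{i\}$,

$$\big|\log V^{(1)}(i\mid S)-\log V^{(2)}(i\mid S)\big|\ge\varepsilon .$$

This is a quantitative form of the property on which target recovery in [1, Proposition 1] rests. The parents of a non-target always form an invariant set for it. Under Assumption 1, $\mathcal I$ is therefore exactly the set of nodes without an invariant set, whether or not the order is preserved.

**Order compatibility.** For non-targets $j,j'$, write $j\prec j'$ if $j$ is a proper ancestor of $j'$ in at least one of the two DAGs. We call $(\mathcal G^{(1)},\mathcal G^{(2)},\mathcal I)$ *order-compatible* if $\prec$ has no cycle.

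This is weaker than having a common order. For example, with targets $i$ and $i'$, the graphs $i\to j\to i'$ and $i'\to i\to j$ are order-compatible.

We say that a model has *at most one reversal* if its DAGs have topological orders whose restrictions to the non-targets disagree on at most one pair. A reversal can be forced only if there are at least two targets. Indeed, with one target, any simple cycle in the union of the DAGs would lie in one of them.

## 4 Construction and main results

Our lower bounds share one construction. In **Step 1**, we define two distributions on four nodes. In **Step 2**, we attach further variables whose conditional law given these nodes does not change. In **Step 3**, we show that the attached variables decide which two of the four nodes are the targets. All proofs are in Appendix A.

**Step 1: The core.** Let $K=\{a_1,b_1,a_2,b_2\}$, using the same symbols for nodes and variables, and put $x_l=(a_l,b_l)^\top$. For $r,c\in(0,1)$, define

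$$\Sigma_0=\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad \Phi=\frac{r}{1-c^2}\begin{pmatrix}-1-c^2&2c\\-2c&1+c^2\end{pmatrix}.$$

In environment 1, let $x_1,x'\sim\mathcal N(0,\Sigma_0)$ be independent and set $x_2=\Phi x_1+\sqrt{1-r^2}\,x'$. In environment 2, exchange the roles of $x_1$ and $x_2$. Let $\Theta_K^{(e)}$ denote the two precision matrices. Define

$$Y_a=h_a^\top X_K=(b_1-ca_1)+(b_2-ca_2),\qquad Y_b=h_b^\top X_K=(a_1-cb_1)-(a_2-cb_2),$$

and put $\mathcal I_a=\{a_1,a_2\}$ and $\mathcal I_b=\{b_1,b_2\}$.

**Step 2: Channels.** An *$a$-channel* is a vector of observed variables $W=gY_a+\mathcal N(0,C)$. Here $C\succ0$, the noise is independent of the core, and $g$ and $C$ do not depend on the environment. The *information* in a subset $R$ of its coordinates is

$$u(R)=g_R^\top(C_{RR})^{-1}g_R,\qquad u(\emptyset)=0.$$

A $b$-channel and its information $u'(R')$ are defined in the same way from $Y_b$. An *extension* consists of the core and one channel of each type, with independent noises. Either channel may be empty.

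In every extension, $\Delta_\Theta$ equals $\Theta_K^{(1)}-\Theta_K^{(2)}$ padded with zeros. By Bayes' rule, conditioning on channel coordinates with informations $(u,u')$ gives the core the precision matrix

$$\Theta_K^{(e)}+u\,h_ah_a^\top+u'\,h_bh_b^\top.\tag{2}$$

**Step 3: Selecting the targets.** Set

$$u_*=\frac{r}{(1-c^2)(1-r^2)}.$$

**Lemma 1.** *If $u(R)=u_*$ for a subset $R$ of the $a$-channel, then the extension is generated by a model with $\mathcal I=\mathcal I_a$ and $T=K$. Its DAGs have the topological orders*

$$(R,\ a_1,b_1,a_2,b_2,\ \text{remaining nodes})\quad\text{and}\quad(R,\ a_2,b_2,a_1,b_1,\ \text{remaining nodes}),$$

*and no target is adjacent to $R$. The same holds with $a$ and $b$ exchanged.*

**Lemma 2.** *There are arbitrarily small rational $r,c>0$ for which the following holds with some rational $\bar u>u_*$ and some $\delta_0,\varepsilon_0>0$. Let $(u,u')\in[0,\infty)^2$ be within $\ell_\infty$-distance $\delta_0$ of*

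$$\{0,u_*,\bar u\}\times\{0,\bar u\}.$$

*Then, under the precision matrices (2), the log conditional variances of any $i\in\mathcal I_a$ given any subset of $K\setminus\{i\}$ differ by at least $\varepsilon_0$. The same holds for $\mathcal I_b$ with $u$ and $u'$ exchanged.*

We fix such constants, with $r,c\le1/3$ sufficiently small. Taking $u=u'=0$ shows that $S_\Delta=K$ in every extension.

### 4.1 Locality of invariant sets

The first theorem identifies when the nodes outside $T$ can be discarded.

**Theorem 1 (Locality).**

*(a) In an order-compatible model, every non-target has an invariant set contained in $T$.*

*(b) Take any triple $(\mathcal G^{(1)},\mathcal G^{(2)},\mathcal I)$ that is not order-compatible. Add $m\ge1$ non-intervened source nodes, each a parent of exactly the original non-targets. For Lebesgue-almost all parameters on the resulting graphs, there is a non-target $j\in S_\Delta$ such that every invariant set for $j$ contains all $m$ new nodes.*

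The new nodes in part (b) lie outside $T$. Any search for invariant sets inside $S_\Delta$, including that of CITE, therefore labels $j$ as a target even with exact covariances. The next two subsections give lower bounds against all algorithms.

### 4.2 Sample complexity

Exhaustive testing supplies the benchmarks. Throughout, $C_0$ denotes a sufficiently large absolute constant.

**Theorem 2 (Upper bounds).** *Suppose that Assumption 1 holds with a known $\varepsilon\in(0,1]$. In each of the following cases, $\mathcal I$ can be recovered from the sample covariance matrices with probability at least $1-\delta$.*

1. *The model is order-compatible, $|T|\le s$ for a known $s\ge1$, and $n_1,n_2\ge C_0\varepsilon^{-2}(s\log p+\log(1/\delta))$. The estimator uses $p^{s+O(1)}$ operations.*
2. *The model is arbitrary and $n_1,n_2\ge C_0\varepsilon^{-2}(p+\log(1/\delta))$. The estimator uses $2^pp^{O(1)}$ operations.*

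Our main result shows that one reversal already forces the linear dependence on $p$. To compare with [1, Theorem 3], let $\Gamma=\Sigma^{(2)}\otimes\Sigma^{(1)}$, let $\mathcal S$ be the support of $\Delta_\Theta$, and define the incoherence parameter

$$\alpha=1-\max_{f\notin\mathcal S}\big\|\Gamma_{f,\mathcal S}\,\Gamma_{\mathcal S,\mathcal S}^{-1}\big\|_1 .$$

**Theorem 3 (Linear lower bound).** *For all sufficiently large $p$, there is a family of models on $p$ nodes with the following properties.*

1. *The target set is $\mathcal I_a$ or $\mathcal I_b$, each target has at most three neighbors in each DAG, and there is at most one reversal.*
2. *Assumption 1 holds with the absolute constant $\varepsilon_0$.*
3. *We have $S_\Delta=T=K$. The matrix $\Delta_\Theta$ and the two marginal laws on $K$ are the same throughout the family.*
4. *Edge weights are at most $C_0$ in absolute value, and noise variances lie in $[1/C_0,C_0]$. The absolute row sums of $\Sigma^{(1)}$, $\Sigma^{(2)}$, $\Gamma_{\mathcal S,\mathcal S}$, and $\Gamma_{\mathcal S,\mathcal S}^{-1}$ are at most $C_0$, and $\alpha\ge1/2$.*

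*Over this family, every estimator satisfies*

$$\sup\ \mathbb P(\hat{\mathcal I}\ne\mathcal I)\ \ge\ \frac12-6\sqrt{\frac{n_1+n_2}{p}}.$$

*The same bound holds for the task of naming just one target.*

By Theorems 2 and 3, the minimax sample complexity at error probability $1/4$ is $\Theta(p)$ for models with margin $\varepsilon_0$, $|T|\le4$, and at most one reversal. Without the reversal it is $O(\log p)$. By property 3, a better precision difference estimator cannot help, since the bound persists when $\Delta_\Theta$ is supplied exactly.

The covariances in Theorem 3 have one eigenvalue of order $1/p$, which the conditions in [1] permit. A polynomial lower bound survives when this is excluded.

**Proposition 1 (Bounded eigenvalues).** *For all $p\ge6$, there is a family of models with $T=K$, at most one reversal, an absolute constant margin in Assumption 1, and all covariance eigenvalues in $[1/C_0,C_0]$. If $n_1+n_2\le\sqrt{p-5}$, every estimator of $\mathcal I$ errs with probability at least $1/4$ on some member of this family.*

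### 4.3 Computational complexity

A reversal also makes the problem hard when there is no sampling error.

**Theorem 4 (Hardness).** *Consider the problem of computing $\mathcal I$ from exact rational matrices $\Sigma^{(1)},\Sigma^{(2)}$ of bit length polynomial in $p$. The input is promised to come from a model with the following properties.*

1. *The target set is $\mathcal I_a$ or $\mathcal I_b$, each target has at most five neighbors in each DAG, and there is at most one reversal.*
2. *Assumption 1 holds with margin $\varepsilon_0$.*
3. *We have $S_\Delta=T=K$, and $\Delta_\Theta$ is the fixed matrix from Step 2.*
4. *All covariance eigenvalues lie in $[p^{-C_0},p^{C_0}]$.*

*This problem is NP-hard under deterministic Turing reductions. Under ETH, no deterministic algorithm solves it in time $2^{o(p)}$.*

Under ETH, the search over all subsets in Theorem 2 is thus optimal up to the constant in its exponent, although only four nodes are candidates.

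## 5 Conclusion

The reduction to changed nodes depends on the order of the nodes that were *not* intervened on. Under a constant margin and for bounded $|T|$, preserving that order gives logarithmic sample complexity and polynomial time. One reversal raises the worst-case sample complexity to $\Theta(p)$ and makes the population problem NP-hard.

Theorem 1(b) holds for generic parameters, whereas Theorems 3 and 4 and Proposition 1 use specially chosen ones. They leave open whether constraints other than conditional invariance give efficient recovery for generic order-changing interventions. For bounded eigenvalues, we place the sample complexity only between orders $\sqrt p$ and $p$.

## Appendix A: Theoretical analysis

### Proof of Lemma 1

We first record a symmetry. Let $\Pi$ exchange the two coordinates of $\mathbb R^2$. Since $\Pi\Sigma_0\Pi=\Sigma_0$ and $\Pi\Phi\Pi=-\Phi$, the map

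$$(a_1,b_1,a_2,b_2)\mapsto(b_1,a_1,-b_2,-a_2)\tag{3}$$

preserves the law of the core in each environment. It exchanges $Y_a$ and $Y_b$, so it suffices to treat $\mathcal I_a$.

Put $\eta_l=b_l-ca_l$. We have $x_l^\top\Sigma_0^{-1}x_l=a_l^2+\eta_l^2/(1-c^2)$ and $(-c,1)\Phi=r(-c,1)$. Hence

$$X_K^\top\Theta_K^{(e)}X_K=Q^{(e)}+\frac{\eta_1^2-2r\eta_1\eta_2+\eta_2^2}{(1-c^2)(1-r^2)},\qquad Q^{(1)}=a_1^2+\frac{(a_2-[\Phi x_1]_1)^2}{1-r^2},\tag{4}$$

where $Q^{(2)}$ is obtained by exchanging $x_1$ and $x_2$. In particular, $\eta_1$ and $\eta_2$ have variance $1-c^2$ and correlation $r$. In both environments, $Y_a$ and $Y_b$ therefore have variance

$$\sigma_Y^2=2(1-c^2)(1+r).$$

Let $w=W_R$, $z=g_R^\top C_{RR}^{-1}w$, and $\nu=(1-c^2)(1-r)$. The quadratic form in the joint density of $(X_K,w)$ is (4) plus

$$u_*(\eta_1+\eta_2)^2-2z(\eta_1+\eta_2)+w^\top C_{RR}^{-1}w.$$

The terms in $\eta_1\eta_2$ cancel, and the sum equals

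$$Q^{(e)}+\sum_{l=1}^2\frac{(b_l-ca_l-\nu z)^2}{\nu}+\big(w^\top C_{RR}^{-1}w-2\nu z^2\big).\tag{5}$$

The last form is positive definite, because $z^2\le u_*\,w^\top C_{RR}^{-1}w$ and $2\nu u_*=2r/(1+r)<1$.

Formula (5) is the factorization of an SEM in the stated order. The vector $w$ comes first and has the same law in both environments. The equations $b_l=ca_l+\nu z+\mathcal N(0,\nu)$ are also common to both. The equations of $a_1$ and $a_2$ are given by $Q^{(e)}$, with noise variances $(1,1-r^2)$ in environment 1 and $(1-r^2,1)$ in environment 2.

The remaining variables have the same conditional law given $(X_K,w)$ in both environments. Successive regressions, in any fixed order, append them as non-targets. ∎

### Proof of Lemma 2

For $i\in K$ and $S\subseteq K\setminus\{i\}$, let $D_{i,S}(u,u')$ be the difference of the two conditional variances computed from (2). Exchanging $x_1$ and $x_2$ exchanges the environments and fixes $h_ah_a^\top$ and $h_bh_b^\top$. Together with (3), this reduces the claim to $i=a_1$.

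First take $r=c=1/2$, so that $u_*=8/9$. In the order $(a_1,b_1,a_2,b_2)$, the inverses of (2) for $e=1$ at $(u,u')=(0,0)$ and $(u_*,0)$ are, respectively,

$$\frac1{12}\begin{pmatrix}12&6&-6&-3\\6&12&3&6\\-6&3&16&11\\-3&6&11&16\end{pmatrix},\qquad \frac1{24}\begin{pmatrix}24&12&-12&-6\\12&15&0&0\\-12&0&28&14\\-6&0&14&16\end{pmatrix}.$$

Those for $e=2$ follow by exchanging $x_1$ and $x_2$. Ratios of principal minors give the conditional variances of $a_1$:

| $S$ | $12V^{(1)}$ at $(0,0)$ | $12V^{(2)}$ at $(0,0)$ | $24V^{(1)}$ at $(u_*,0)$ | $24V^{(2)}$ at $(u_*,0)$ |
|---|---|---|---|---|
| $\emptyset$ | 12 | 16 | 24 | 28 |
| $b_1$ | 9 | 135/16 | 72/5 | 63/4 |
| $a_2$ | 39/4 | 13 | 132/7 | 22 |
| $b_2$ | 183/16 | 61/4 | 87/4 | 28 |
| $b_1,a_2$ | 324/61 | 432/61 | 324/35 | 396/29 |
| $b_1,b_2$ | 81/13 | 108/13 | 243/20 | 63/4 |
| $a_2,b_2$ | 48/5 | 9 | 132/7 | 18 |
| $b_1,a_2,b_2$ | 81/16 | 27/4 | 324/35 | 12 |

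All sixteen differences are nonzero. Thus $D_{a_1,S}(0,0)$ and $D_{a_1,S}(u_*,0)$ are nonzero rational functions of $(r,c)$. Every nonempty open subset of $(0,1)^2$ contains a rational point at which none of them vanishes. Fix such a point.

The values of $D_{a_1,S}$ at $(t,0)$, $(0,t)$, $(t,t)$, and $(u_*,t)$ are rational functions of $t$, each nonzero at $t=0$. Choose a rational $\bar u>u_*$ outside their finitely many zeros. All differences are then nonzero at the six points in the statement, and continuity supplies $\delta_0$ and $\varepsilon_0$. ∎

### Proof of Theorem 1

*Part (a).* Extend $\prec$ to a linear order on the non-targets. Fix a non-target $j$. Let $J$ consist of $j$ and the non-targets before it, and let $I_J$ be the set of targets that are parents of nodes in $J$.

Let $A_e$ consist of $J$ and its ancestors in $\mathcal G^{(e)}$. The non-targets in $A_e$ are exactly $J$, and the density of $X_{A_e}$ is the product of the structural conditional densities of its nodes. The factors belonging to $J$ are common to both environments and involve only $J\cup I_J$. Call their product $f$.

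The factors belonging to targets involve only nodes in $T$. They do not involve $j$, since otherwise $j$ would be a proper ancestor of a member of $J$. After integrating out the targets in $A_e\setminus I_J$, the density on $J\cup I_J$ therefore has the form

$$f(x_{J\cup I_J})\,g_e(x_S),\qquad S=\big(T\cap(J\cup I_J)\big)\setminus\{j\}.$$

Conditioning on $X_S$ cancels $g_e$. Hence $S$ is invariant for $j$.

*Part (b).* We use two standard facts.

- Two nodes are d-separated by $S$ exactly when $S$ separates them in the moral graph of the smallest ancestral set containing them and $S$ [18].
- If two nodes are not d-separated by $S$, their conditional covariance given $X_S$ is nonzero in some linear Gaussian SEM on that DAG [19].

*Choosing $j$.* Realize each step of a cycle of $\prec$ by a directed path in one of the DAGs. Edges into non-targets belong to both DAGs, so acyclicity forces one of these paths to contain a target. Say this path lies in $\mathcal G^{(e_0)}$. Let $t$ be its first target, $j$ the predecessor of $t$, and $j'$ its endpoint. Following the cycle gives a chain $j'\prec\cdots\prec j$. Since $j$ is a parent of a target, (1) shows that $j\in S_\Delta$ for almost all parameters.

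*A d-connection.* Let $S\not\ni j$ omit a new source $H$. Add to each DAG a node $F$ with an edge into every target. We claim that $F$ and $j$ are d-connected given $S$ in at least one of these two graphs.

Suppose not, and now let $A_e$ consist of $S\cup\{j\}$ and its ancestors in $\mathcal G^{(e)}$. If a non-target $l$ is a parent in $\mathcal G^{(e)}$ of a target in $A_e$, then $l$ is adjacent to $F$ in the moral graph. Therefore

$$l\ne j\quad\text{and}\quad l\in S,\tag{6}$$

because otherwise the edge $F-j$ or the path $F-l-H-j$ avoids $S$.

Take a directed path from a non-target in $A_e$ to $S\cup\{j\}$, and stop just before its first target, if it has one. By (6), the shortened path still ends in $S\cup\{j\}$. It contains only non-targets, so it lies in both DAGs.

Thus $A_1$ and $A_2$ contain the same non-targets, and this set is closed under taking $\prec$-predecessors. It contains $j$, and hence $j'$. Then $t\in A_{e_0}$, which contradicts (6) with $l=j$. This proves the claim.

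*Generic non-invariance.* Fix an environment $e$ with a d-connecting path, and let $F\to i$ be its first edge. Split $\epsilon_i^{(e)}$ into two independent summands, and regard one as a new parent of $i$. This parent is d-connected to $j$ given $S$. For some parameters, the coefficient $w_i$ of $\epsilon_i^{(e)}$ in the residual $X_j-\mathbb E[X_j\mid X_S]$ is therefore nonzero.

Differentiating the least-squares minimum gives

$$\frac{\partial V^{(e)}(j\mid S)}{\partial(\sigma_i^{(e)})^2}=w_i^2.$$

The other environment does not involve this parameter. Hence $V^{(1)}(j\mid S)-V^{(2)}(j\mid S)$ is a nonzero rational function of the parameters, and it vanishes only on a null set. A finite union over $S$ completes the proof. ∎

### Proof of Theorem 2

Let $\hat V^{(e)}(j\mid S)$ be the residual sum of squares from regressing $X_j$ on $X_S$, divided by $k=n_e-|S|$. The ratio $\hat V^{(e)}/V^{(e)}$ has law $\chi^2_k/k$. Its logarithm has absolute value at least $\varepsilon/4$ with probability at most $2e^{-c_0k\varepsilon^2}$, for an absolute constant $c_0>0$.

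Declare $j$ a non-target if $|\log\hat V^{(1)}(j\mid S)-\log\hat V^{(2)}(j\mid S)|<\varepsilon/2$ for some tested set $S$. In case 1, test all sets of size at most $s$, which gives at most $p^{s+1}$ pairs $(j,S)$. In case 2, test all sets, which gives at most $p2^p$ pairs.

The sample sizes ensure $k\ge n_e/2$. By a union bound, all logarithmic errors are below $\varepsilon/4$ with probability at least $1-\delta$. On this event, Assumption 1 prevents any target from being declared a non-target. Every non-target has a tested invariant set, by Theorem 1(a) in case 1 and by taking its parents in case 2. ∎

### Proof of Theorem 3

*The family.* Let $m=p-4$, and let $v\in\mathbb R^m$ be any unit vector with

$$\frac1{4m}\le v_l^2\le\frac4m\quad\text{for all }l.\tag{7}$$

Fix a constant $\gamma\in(0,1/2]$ with $4\gamma u_*\le\delta_0$, and put

$$\tau=\frac\gamma m,\qquad \beta^2=u_*\sigma_Y^2\tau=\frac{2r}{1-r}\,\tau\le\frac1{2m},\qquad\theta=1-\tau-\beta^2 .$$

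For $o\in\{a,b\}$, attach to the core the single channel

$$W=\beta v\,Y_o/\sigma_Y+\mathcal N\big(0,\ I-(1-\tau)vv^\top\big).$$

By the Sherman–Morrison formula, a subset $R$ of its coordinates has information

$$\frac{u_*\tau\|v_R\|^2}{1-(1-\tau)\|v_R\|^2}.$$

This equals $u_*$ for the full set. For every proper subset, (7) bounds it by $4mu_*\tau\le\delta_0$. Lemma 1 gives a model with target set $\mathcal I_o$ and property 1. Lemma 2 and (2) give property 2. Property 3 follows from Step 2 and the same two lemmas.

*Regularity.* We have $\operatorname{Cov}(W)=I-\theta vv^\top$, whose absolute row sums are at most $1+\|v\|_\infty\|v\|_1\le3$. Each covariance between a core node and a coordinate of $W$ is $O(1/m)$. The row sums of $\Sigma^{(e)}$ are therefore bounded.

The diagonal blocks of $\Theta^{(e)}$ are $\Theta_K^{(e)}+u_*h_oh_o^\top$ and $I+(\tau^{-1}-1)vv^\top$. Their diagonal entries are bounded by (7). Since $\sigma_j^2\le\Sigma_{jj}$, identity (1) then bounds all weights and bounds the noise variances from both sides.

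As $r,c\to0$, both core covariance matrices tend to the identity. Given $\kappa\in(0,1)$, for small $r,c$ and large $p$, the columns of $\Sigma^{(e)}$ indexed by $K$ are thus entrywise within $\kappa$ of those of the identity. Since $\mathcal S\subseteq K\times K$, the at most sixteen columns of $\Gamma$ indexed by $\mathcal S$ are entrywise within $3\kappa$ of those of the identity. A small absolute $\kappa$ gives the rest of property 4.

*The second moment.* Put $n=n_1+n_2$. We may assume $n\le m/56$, since otherwise the claimed bound is negative for large $p$. Draw $y$ with independent coordinates uniform on $[-2,-1]\cup[1,2]$, and set $v=y/\|y\|$. This vector satisfies (7).

Let $\mathbb P_o$ be the law of all $n$ samples, averaged over $v$. Let $\mathbb P_0$ be the law with the same core samples and with $W\sim\mathcal N(0,I)$ independent of the core. This reference law does not depend on $o$.

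Under $\mathbb P_0$, the vector $(W,Y_o/\sigma_Y)$ is standard Gaussian in either environment. For fixed $v$, the likelihood ratio $L_v$ of one sample is the density ratio of $\mathcal N(0,I+E_v)$ to $\mathcal N(0,I)$ at this vector, where

$$E_v=\begin{pmatrix}-\theta vv^\top&\beta v\\ \beta v^\top&0\end{pmatrix}.$$

Since $0\prec I+E_v\prec2I$, Gaussian integration gives $\mathbb E_0[L_vL_{v'}]=\det(I-E_vE_{v'})^{-1/2}$. Put $\rho=\langle v,v'\rangle$ and

$$A=\begin{pmatrix}-\theta\rho&\beta\\ \beta\rho&0\end{pmatrix}.$$

Sylvester's determinant identity yields

$$\det(I-E_vE_{v'})=\det(I-A^2)=(1-\beta^2\rho)^2-\theta^2\rho^2\ \ge\ (1-1/m)^2(1-\rho^2).$$

The inequality uses $0\le\theta\le1-\beta^2\le1-\beta^2\rho$. For independent draws $v,v'$, set $Z=-\log(1-\rho^2)$. Then

$$1+\chi^2(\mathbb P_o\,\|\,\mathbb P_0)\le e^{2n/m}\,\mathbb E\,e^{nZ/2}.\tag{8}$$

*The overlap tail.* We claim that, for large $m$,

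$$\mathbb P(Z\ge t)\le2e^{-mt/56}\qquad\text{for all }t\ge0.\tag{9}$$

Condition on the absolute values of all coordinates. The signs are independent and $\sum_lv_l^2v_l'^2\le4/m$, so Hoeffding's inequality gives $\mathbb P(\rho^2\ge x)\le2e^{-mx/8}$. For $t\le6$ we have $1-e^{-t}\ge t/7$, and (9) follows.

For $t\ge6$, condition instead on $v'$. The event $Z\ge t$ places $y$ in a cylinder with axis $v'$, length $4\sqrt m$, and radius $2\sqrt m\,e^{-t/2}$. The density of $y$ is at most $2^{-m}$, and the unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. For large $m$, the probability is therefore at most

$$2\sqrt m\left(\frac{2\pi e\,m}{m-1}\,e^{-t}\right)^{(m-1)/2}\le(20e^{-t})^{(m-1)/2}\le e^{-t(m-1)/4}.$$

This proves (9).

*The error bound.* Integrating (9) gives

$$\mathbb E\,e^{nZ/2}\le1+\frac{n}{m/56-n/2}\le1+\frac{112\,n}{m}.$$

By (8), $\chi^2(\mathbb P_o\|\mathbb P_0)\le121n/m$. The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality now give $\mathrm{TV}(\mathbb P_a,\mathbb P_b)\le11\sqrt{n/m}$.

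The sets $\mathcal I_a$ and $\mathcal I_b$ are disjoint, so naming even one target decides between $\mathbb P_a$ and $\mathbb P_b$. The average error of any such decision is at least

$$\frac12-\frac{11}2\sqrt{\frac nm}\ \ge\ \frac12-6\sqrt{\frac np}$$

for large $p$. ∎

### Proof of Proposition 1

Choose $0<\delta<\min\{\delta_0,\,u_*,\,1/(4\sigma_Y^2)\}$ such that $D_{i,S}(u_*-\delta,0)\neq0$ for all $i\in K$ and $S\subseteq K\setminus\{i\}$. This excludes only finitely many values, since $D_{i,S}(u,0)$ is rational in $u$ and nonzero at $u=0$. With $m=p-5$, attach the $a$-channel

$$W_0=Y_a+\mathcal N\big(0,(u_*-\delta)^{-1}\big),\qquad W=\sqrt\delta\,vY_a+\mathcal N(0,I_m),$$

with independent noises.

If $v\in\{\pm m^{-1/2}\}^m$, the total information is $u_*$, and every subset has information in $[0,\delta]\cup[u_*-\delta,u_*]$. Lemmas 1 and 2 give a model with $\mathcal I=\mathcal I_a$ and a constant margin.

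If $v=0$, factor both distributions in the order $(a_1,b_1,a_2,b_2,W_0,W)$. The only information values are $0$ and $u_*-\delta$. This gives a model with $\mathcal I=K$ and a constant margin.

In both cases, the linear map from the core and the channel noises to $X$ has bounded operator norm, as does its inverse. The covariance eigenvalues are therefore bounded from both sides.

Compare the model $v=0$ with the uniform mixture over $v\in\{\pm m^{-1/2}\}^m$. Let $n=n_1+n_2\le\sqrt m$, and let $\rho$ be the overlap of two independent draws. Integrating first over $W$ and then over $Y_a$ gives

$$1+\chi^2=\mathbb E(1-2\delta\sigma_Y^2\rho)^{-n/2}\le\mathbb E\,e^{n|\rho|/2}\le1+\frac n2\sqrt{\mathbb E\rho^2\cdot\mathbb E\,e^{n|\rho|}}\le2.$$

The last step uses $\mathbb E\rho^2=1/m$ and $\mathbb E\,e^{n|\rho|}\le2e^{n^2/(2m)}$. The total variation distance is at most $1/2$, so the average error is at least $1/4$. ∎

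### Proof of Theorem 4

We first encode a formula in a channel. For observations $gP+\mathcal N(0,C)$ of a scalar $P$, let

$$\mu(R)=(g_R^\top C_{RR}^{-1}g_R)^{-1}\in(0,\infty].$$

By the Gauss–Markov theorem, this is the least variance of a linear unbiased estimator of $P$ from the coordinates $R$. In this proof, $n$ and $m$ count variables and clauses. Each clause has one to three literals on distinct variables.

**Lemma 3.** *Fix $\delta\in(0,1/4)$. From a formula $\varphi$, one can compute in polynomial time rational $g$ and $C\succ0$, of dimension at most $2n+3m$, with the following properties.*

1. *Every $\mu(R)$ lies in $[0,\delta]\cup[1-\delta,1+\delta]\cup[1/\delta,\infty]$.*
2. *If $\varphi$ is unsatisfiable, no $\mu(R)$ lies in the middle interval.*
3. *If $\varphi$ is satisfiable, then $\mu(R)=1$ for some $R$.*
4. *The norms of $g$, $C$, and $C^{-1}$ are polynomially bounded in $n+m$.*

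*Proof.* Let $M$ be a large integer depending only on $\delta$, and let $\Lambda$ be an integer to be chosen polynomial in $n+m$. Take independent centered Gaussians: $E$ of variance $1$, the variables $H_1,\dots,H_n,G_1,\dots,G_m$ of variance $\Lambda^2$, and errors $\zeta$ of variance $\Lambda^{-2}$. Set $G_0=G_m$. For a literal $\ell$ on variable $i$, put $H_\ell=H_i$ if $\ell$ is positive and $H_\ell=-H_i$ otherwise. The observations are

$$L_\ell=ME+H_\ell+\zeta_\ell\qquad\text{for each of the }2n\text{ literals},$$

$$U_{t,\ell}=\frac{P+E}{m}+G_t-G_{t-1}+L_\ell+\zeta_{t,\ell}\qquad\text{for each literal }\ell\text{ in clause }t.$$

The errors $\zeta$ enter through a matrix that is inverted by subtracting $L_\ell$ from $U_{t,\ell}$. This bounds $C^{-1}$, and the other bounds in property 4 are immediate.

The *form* of an observation is the linear function of $(P,E,H,G)$ obtained by deleting all $\zeta$ terms. Below, $o(1)$ denotes a quantity bounded in absolute value by $\mathrm{poly}(n+m)/\Lambda^2$, uniformly in $R$. We use two bounds.

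- **(A)** If $P+\lambda E$ is a combination of the forms in $R$ with polynomially bounded coefficients, then $\mu(R)\le\lambda^2+o(1)$.
- **(B)** If all forms in $R$ vanish at a point with $P=1$, $E=e$, and polynomially bounded $H$ and $G$, then $1/\mu(R)\le e^2+o(1)$.

For (A), use the given combination as the estimator. For (B), the form of any unbiased estimator is $P+\lambda E+w^\top(H,G)$ for some $\lambda$ and $w$, and it vanishes at the given point. Cauchy–Schwarz gives

$$1\le\big(\lambda^2+\Lambda^2\|w\|^2\big)\big(e^2+o(1)\big),$$

and the first factor is at most the variance of the estimator.

*A clause is missing.* Suppose that $R$ contains no $U_{t_0,\ell}$ for some clause $t_0$. Take $P=1$, $E=0$, $H=0$, and $G_t-G_{t-1}=-1/m$ for $t\ne t_0$. Then (B) gives $1/\mu(R)=o(1)$.

*Every clause is represented.* Choose $U_{t,\ell_t}\in R$ for each $t$, and put $H_0=-ME$. The span of the forms in $R$ contains the *edge forms*

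$$H_\ell-H_0\quad(L_\ell\in R),\qquad H_\ell-H_{\ell_t}\quad(U_{t,\ell}\in R,\ \ell\ne\ell_t).$$

It also contains the sum of the chosen clause forms,

$$Z=P+E+\sum_{t=1}^m(H_{\ell_t}-H_0).$$

Conversely, if $Z$ and all edge forms vanish at $(P,E,H)$, then $G$ can be chosen so that all forms in $R$ vanish. Indeed, the required increments $G_t-G_{t-1}$ sum to zero. Taking $G_0=0$, the vector $G$ is polynomially bounded whenever $(P,E,H)$ is.

Each edge form is $\pm H_i\pm H_{i'}$ with $i\ne i'$, so these forms define a multigraph on $\{0,\dots,n\}$. Choose a spanning tree and a root in each component, with $0$ as the root of its own component. Write $\equiv$ for equality modulo a combination of edge forms with polynomially bounded coefficients. The tree edges give $H_i\equiv s_iH_{\mathrm{root}}$ for signs $s_i$, with sign $1$ at each root.

Call a component *balanced* if all its edge forms vanish at $H_i=s_i$. In an unbalanced component, some edge form reduces to $\pm2H_{\mathrm{root}}$, so $H_{\mathrm{root}}\equiv0$.

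For a component $D$, let $n_D$ be the sum of the values of $H_{\ell_t}$ at $H_i=s_i$, over the clauses $t$ whose chosen variable lies in $D$. Then $n_D$ is an integer with $|n_D|\le m$, and

$$Z\equiv P+E-mH_0+\sum_Dn_DH_{\mathrm{root}(D)}.$$

Suppose that some balanced component $D\not\ni0$ has $n_D\ne0$. Take $P=1$, $E=0$, $H_i=-s_i/n_D$ on $D$, and $H_i=0$ elsewhere. Then (B) gives $1/\mu(R)=o(1)$.

Otherwise, let $D_0$ be the component of $0$. We have

$$Z\equiv P+\big(1+M(m-n_{D_0})\big)E.$$

If $D_0$ is unbalanced, then $E\equiv0$, and (A) gives $\mu(R)=o(1)$. If $D_0$ is balanced, apply (B) with

$$e=-\frac1{1+M(m-n_{D_0})},\qquad H_i=-s_iMe\ \text{ on }D_0,\qquad H_i=0\ \text{ elsewhere}.$$

There are two cases.

- If $n_{D_0}<m$, then $1/\mu(R)\le M^{-2}+o(1)$.
- If $n_{D_0}=m$, then (A) and (B) give $\mu(R)=1+o(1)$. Every chosen literal has value $+1$ under the signs $s_i$, so $\varphi$ is satisfiable.

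*An exact witness.* Given a satisfying assignment, let $R$ contain $L_\ell$ for all $n$ true literals, and one $U_{t,\ell}$ with $\ell$ true for each clause. Subtracting $L_\ell$ from $U_{t,\ell}$ leaves $n$ observations $ME+H_\ell+\zeta_\ell$, one per variable, and $m$ observations $(P+E)/m+G_t-G_{t-1}+\zeta_{t,\ell}$.

The law of these observations given $P$ depends only on $n,m,M,\Lambda$. Their least unbiased variance $\mu_0$ is thus a rational number that can be computed in polynomial time without knowing whether $\varphi$ is satisfiable. Summing the last $m$ observations in (A), and using the point $P=1$, $E=-1$, $H_\ell=M$, $G=0$ in (B), gives $\mu_0=1+o(1)$.

Divide $C$ by $\mu_0$. For sufficiently large $M$ and $\Lambda$, all four properties hold. ∎

We now prove the theorem. Given formulas $\varphi_a$ and $\varphi_b$, build a channel for each $o\in\{a,b\}$ as follows. Its first coordinate is

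$$P_o=Y_o+\mathcal N(0,1/\bar u).$$

Its other coordinates are the observations of $P_o$ that Lemma 3 provides for $\varphi_o$, with their noise covariance multiplied by $\kappa=1/u_*-1/\bar u>0$.

A subset containing $P_o$ has information $\bar u$. Any other subset $R$ has information

$$\big(1/\bar u+\kappa\,\mu(R)\big)^{-1}.$$

For a small absolute $\delta$ in Lemma 3, all these values are within $\delta_0$ of $\{0,u_*,\bar u\}$. If $\varphi_o$ is unsatisfiable, they are within $\delta_0$ of $\{0,\bar u\}$. If $\varphi_o$ is satisfiable, some subset omitting $P_o$ has information exactly $u_*$.

Suppose that exactly one of the two formulas, $\varphi_o$, is satisfiable. Lemma 1 gives a model with $\mathcal I=\mathcal I_o$ and at most one reversal, and Lemma 2 gives Assumption 1.

Place $P_a$ and $P_b$ first among the remaining nodes in Lemma 1. Given $(P_a,P_b)$, the core is independent of all other channel coordinates. Hence no later node has a parent in the core, and each target has at most five neighbors.

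The covariance matrices are rational and computable in polynomial time. The map from the core and the noises to $X$ and its inverse have polynomially bounded norms, so property 4 of Lemma 3 gives the eigenvalue bounds. All promises of the theorem therefore hold.

Finally, suppose that an algorithm solves the promise problem. To decide whether a 3-CNF formula $\varphi$ is satisfiable, process its variables $x$ in turn, following [17]. Run the algorithm, cut off at its time bound, on the instance built from

$$\varphi_a=\varphi\wedge x,\qquad\varphi_b=\varphi\wedge\neg x.$$

Replace $\varphi$ by $\varphi_a$ if the output is $\mathcal I_a$, and by $\varphi_b$ otherwise.

Each step preserves satisfiability. If exactly one branch is satisfiable, the promise holds and the algorithm selects that branch. If both are satisfiable, either choice works. Checking the final assignment therefore decides the original formula.

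The reduction makes $n$ calls, each with $p=O(n+m)$, which proves NP-hardness. By the sparsification lemma, ETH rules out deciding 3-SAT in time $2^{o(n+m)}$ [20]. It therefore rules out time $2^{o(p)}$ here. ∎
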